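# Deep Random Fields of Optimal Size for Cooperative Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many hidden units a pairwise random field needs to encode a cooperative cut potential. Kohli, Osokin & Jegelka [10] use $m+1$ units for a truncated cut on $m$ edges, and $(K-1)(m+1)$ for a concave penalty with $K$ linear pieces. For a graph with $n$ nodes and vertex cover number $\tau$, we show that $O(\min\{\tau K,\sqrt{\tau nK},\,m+\sqrt{mK}\})$ units suffice, and that none of the three terms can be improved. In terms of $\tau$ and $K$, the worst case is exactly $(K-1)\tau$ for symmetric potentials and $(K-1)(\tau+1)$ for directed ones. The lower bounds hold for arbitrary pairwise models with binary hidden units.

## 1. Introduction

Pairwise random fields for image segmentation charge for every edge on the object boundary, and so they tend to cut off thin structures. The cooperative cut model of Jegelka & Bilmes [7] counters this by sorting edges into groups and applying a concave discount to the weight cut in each group. The price is a potential of very high order.

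Kohli, Osokin & Jegelka [10] showed that hidden units make such a potential pairwise again. Their main result (Theorem 1 there) represents a truncated cut on $m$ edges with $m+1$ auxiliary variables. Summing truncations handles a discount with $K$ linear pieces, at a cost of $(K-1)(m+1)$ variables.

General reduction techniques already do better. Boros & Gruber [4] observed that a variable multiplying a quadratic form can be removed with one substitution per node of a vertex cover. Alternatively, one can substitute every edge product [12] and treat the discount as a concave function of a linear form [9]. For vertex cover number $\tau$, these approaches use

$$\min\{(K-1)(\tau+1),\; m+K-1\} \tag{1}$$

variables, and we take (1) as the bound to beat. Lower bounds are known for generic functions [1], for symmetric functions [3] and, through recent work of Friedl *et al.* [6], for certain constraint penalties. We know of none for cooperative cuts.

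In this work, we improve (1) and prove matching lower bounds. (i) We give representations that grow with $\sqrt K$ instead of $K$. On a complete graph with $K=n$, for example, they use $O(n^{3/2})$ variables where (1) uses $\Theta(n^2)$. (ii) We show that our bounds are optimal up to constant factors on complete bipartite graphs and on every graph of bounded degree, which covers all edge groups of a pixel grid. (iii) We determine the exact worst case for each $\tau$ and $K$. (iv) For the truncated cut itself, we determine the worst case to within one variable on every bipartite graph, and to within $2\sqrt n$ on complete graphs. Table 1 collects these results.

| Setting | Bound (1) | Worst-case optimum |
|---|---|---|
| truncation, any bipartite graph | $\tau+1$ | $\tau-1$ or $\tau$ |
| truncation, complete graph | $n$ | between $n-1-2\sqrt n$ and $n-1$ |
| $K$ pieces, cover number $\tau$ | $(K-1)(\tau+1)$ | $(K-1)\tau$ |
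| $K$ pieces, complete bipartite graph | $\Theta(\min\{\tau K,\tau n+K\})$ | $\Theta(\min\{\tau K,\sqrt{\tau nK}\})$ |
| $K$ pieces, any bounded-degree graph | $\Theta(m+K)$ | $\Theta(m+\sqrt{mK})$ |

Table 1: Auxiliary variables for symmetric potentials. The last two rows hold for up to exponentially many pieces (Corollary 2).

## 2. Coupling Edges with Hidden Units

We consider one edge group. It forms a simple graph $G=(\mathcal V,\mathcal E)$ with $n$ nodes, none isolated, and $m\ge1$ edges. Let $\tau$ be the size of a minimum vertex cover and $\nu$ that of a maximum matching. Then $\nu\le\tau\le2\nu$, and $\nu=\tau$ for bipartite graphs by König's theorem.

A labeling $\mathbf x\in\{0,1\}^{\mathcal V}$ has cut weight $Q(\mathbf x)=\sum\theta_{ij}|x_i-x_j|$ in the *symmetric* case and $Q(\mathbf x)=\sum\theta_{ij}(x_i-x_j)_+$ in the *directed* case, with positive weights. In the directed case $G$ is the underlying graph, and a symmetric edge can be written as two opposite arcs. In both cases

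$$Q(\mathbf x)=\sum_{i\in\mathcal V}d_ix_i-\sum_{ij\in\mathcal E}w_{ij}x_ix_j,\qquad w_{ij}>0. \tag{2}$$

For $K\ge2$, a *$K$-piece potential* is

$$\Psi(\mathbf x)=F(Q(\mathbf x)),\qquad F(q)=\min_{0\le k<K}(a_kq+b_k),\quad a_k\ge0. \tag{3}$$

Pieces may repeat. The *truncation* $\min\{Q,T\}$ with $T>0$ is the potential in Theorem 1 of [10].

A *representation* of $\Psi$ with $r$ auxiliary variables is a real quadratic polynomial $P$ such that

$$\Psi(\mathbf x)=\min_{\mathbf z\in\{0,1\}^r}P(\mathbf x,\mathbf z)\quad\text{for all }\mathbf x. \tag{4}$$

This is the form of equivalence proved in [10]. It is also forced if the minimum energy is to be preserved under arbitrary unary terms, since large unary terms can pin any labeling. We write $\rho(\Psi)$ for the least possible $r$.

## 3. Compact Representations for Edge Coupling Potentials

**Theorem 1.** *Every $K$-piece potential, symmetric or directed, satisfies*

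$$\rho(\Psi)\le(K-1)(\tau+1), \tag{5}$$
$$\rho(\Psi)\le\tau+n+2+2\sqrt{(\tau+1)(n+1)K}, \tag{6}$$
$$\rho(\Psi)\le n+m+2+2\sqrt{(n+m+1)K}. \tag{7}$$

*Symmetric potentials also satisfy $\rho(\Psi)\le(K-1)\tau$. In particular,*
$$\rho(\Psi)=O\big(\min\{\tau K,\sqrt{\tau nK},\,m+\sqrt{mK}\}\big).$$

Bound (5) is the observation of [4], and we include a proof because we build on it. For (6) and (7) we address the pieces by a row and a column selector, a device that [3] uses for symmetric functions. We then split $Q$ into two factors and let each selector gate one of them.

*Proof.* Fix a minimum vertex cover $C$ and assign each edge to one of its endpoints in $C$.

*Bound (5).* For $i\in C$, let $\ell_i(\mathbf x)=\sum_jw_{ij}x_j$ and $W_i=\sum_jw_{ij}$, with both sums over the edges assigned to $i$. Then

$$\min\{Q,T\}=\min_{h,\mathbf z}\Big\{(1-h)T+h\sum_i d_ix_i+\sum_{i\in C}z_i\big(W_i(2-h-x_i)-\ell_i(\mathbf x)\big)\Big\}. \tag{8}$$

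Indeed, the factor multiplying $z_i$ equals $-\ell_i\le0$ if $h=x_i=1$ and is nonnegative otherwise. Minimizing over $z_i$ therefore gives $-hx_i\ell_i$. Finally, $F$ is a nondecreasing affine function plus a nonnegative combination of at most $K-1$ truncations.

*Symmetric potentials.* Choose $p\in C$ and set $x_p=0$. The restricted $Q$ has the form (2) with cover $C\setminus\{p\}$, so the restricted $\Psi$ has a representation with $(K-1)\tau$ variables. Express all variables as spins, with $\sigma=1-2x$, and write this representation as $P_0+P_1+P_2$, where $P_d$ is homogeneous of degree $d$.

The quadratic $P_0+\sigma_pP_1+P_2$ represents $\Psi$ when $x_p=0$. Both it and $\Psi$ are invariant under flipping all spins, so it also represents $\Psi$ when $x_p=1$.

*Bounds (6) and (7).* Write (2) as $Q=\sum_{A\in\mathcal A,B\in\mathcal B}c_{AB}AB$, using one of the following pairs of monomial families:

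$$\mathcal A=\{1\}\cup\{x_i:i\in C\},\qquad \mathcal B=\{1\}\cup\{x_j:j\in\mathcal V\};$$
$$\mathcal A=\{1\},\qquad \mathcal B=\{1\}\cup\{x_j:j\in\mathcal V\}\cup\{x_ix_j:ij\in\mathcal E\}.$$

Each term of (2) is assigned to a single pair $(A,B)$. Let $\alpha=|\mathcal A|$, $\beta=|\mathcal B|$, $S=\lceil\sqrt{\beta K/\alpha}\rceil$ and $S'=\lceil\sqrt{\alpha K/\beta}\rceil$. Since $SS'\ge K$, we can fill an $S\times S'$ table with pieces $(a_{st},b_{st})$ so that every piece appears.

Introduce variables $y_{s,A}$ and $z_{t,B}$, and call $u_s=y_{s,1}$ and $v_t=z_{t,1}$ the *selectors*. Rosenberg's penalty [12], $R(u,x,y)=ux-2uy-2xy+3y$, is zero if $y=ux$ and at least one otherwise. Define

$$P^\circ=\sum_{s,t}\Big(b_{st}u_sv_t+a_{st}\sum_{A,B}c_{AB}\,y_{s,A}z_{t,B}\Big),$$

$$\begin{aligned}\Pi={}&\Big(\sum_su_s-1\Big)^2+\Big(\sum_tv_t-1\Big)^2+\sum_{s,\;x_i\in\mathcal A}R(u_s,x_i,y_{s,x_i})\\&+\sum_{t,\;x_j\in\mathcal B}R(v_t,x_j,z_{t,x_j})+\sum_{t,\;x_ix_j\in\mathcal B}z_{t,x_ix_j}(3-v_t-x_i-x_j).\end{aligned}$$

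Take $P=P^\circ+M\Pi$ with $M>\max P^\circ-\min P^\circ$. The penalty $\Pi$ is a nonnegative integer and can be made zero for every $\mathbf x$, so it vanishes at every minimizer.

Now $\Pi=0$ holds precisely when

- exactly one $u_s$ and exactly one $v_t$ equal one;
- $y_{s,A}=u_sA(\mathbf x)$ and $z_{t,B}=v_tB(\mathbf x)$ for all monomials of degree at most one;
- $z_{t,x_ix_j}\le v_tx_ix_j$.

The variables in the last condition have nonpositive coefficients in $P^\circ$, so equality is optimal for them. If row $s$ and column $t$ are selected, the value is then $a_{st}Q(\mathbf x)+b_{st}$. The minimum over $s$ and $t$ is $\Psi(\mathbf x)$.

We have used $\alpha S+\beta S'\le\alpha+\beta+2\sqrt{\alpha\beta K}$ variables. The two choices of families give (6) and (7).

For the last claim, note that $n\le2m$, so (7) is $O(m+\sqrt{mK})$. If $K\ge n/\tau$, then (6) is $O(\sqrt{\tau nK})$. Otherwise $\tau K\le\sqrt{\tau nK}$, and (5) applies. $\square$

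**MAP inference.** Fix the switches $h$ in (8), or the selectors in the second construction. All remaining pairwise coefficients are then nonpositive, so one graph cut minimizes over the other variables [11]. The representations behind (5)–(7) thus support the exact inference scheme of [10], which enumerates one piece per group. We do not claim this property for the spin transformation.

## 4. Lower Bounds for Deep Fields

From here on, $P$ is any representation. It need not be submodular or sparse, and its coefficients are unrestricted. Two of the proofs use a standard fact.

**Lemma 1.** *Let $W\subseteq\mathbb R^N$ be spanned by rational vectors, and let $f_1,\dots,f_p$ be rational vectors. If $\sum_i\gamma_if_i\in W$ for reals $\gamma_i$ that are linearly independent over $\mathbb Q$, then every $f_i$ lies in $W$.*

*Proof.* The space $W^\perp$ has a rational basis. Each basis vector $\mu$ satisfies $\sum_i\gamma_i\langle\mu,f_i\rangle=0$, so all the rational numbers $\langle\mu,f_i\rangle$ vanish. $\square$

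**Rational parameters.** Irrational weights are only a convenience. For fixed $r$, the functions with $\rho\le r$ form a finite union of polyhedra, one for each choice of minimizers $\mathbf z(\mathbf x)$. This set is closed. Each lower bound on $\rho$ therefore survives small changes of the weights and pieces, and holds for some rational instance as well.

### 4.1. The exact worst case

**Theorem 2.** *Let $\tau\ge1$ and $K\ge2$. The maximum of $\rho(\Psi)$ over $K$-piece potentials with vertex cover number $\tau$ is $(K-1)\tau$ in the symmetric case and $(K-1)(\tau+1)$ in the directed case. For $K=2$, truncations attain both values.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, we show that the hidden units must span every slope that the potential has in its leaf variables.

*The instance.* Put $r_0=(K-1)(\tau+1)$ and $N=2^{\tau+2K-2}$. Take disjoint stars with centres $1,\dots,\tau$. Centre 1 has $2K-2$ *heavy* leaves, attached with weight one. Each centre also has a *bundle* of $r_0N+1$ *light* leaves. All these edges are symmetric. In the directed case, we add one more bundle of the same size, with arcs pointing into centre 1. The light weights are linearly independent over $\mathbb Q$ and sum to less than one.

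Choose $1=a_0>\dots>a_{K-2}>0$ linearly independent over $\mathbb Q$. Let $F(0)=0$, and let $F$ have slope $a_k$ on $[2k,2k+2]$ for $k\le K-2$ and slope $a_{K-1}=0$ afterwards. For $K=2$, this is $\min\{q,2\}$.

Write $\omega$ for the labels of the centres and heavy leaves, so $\omega$ takes $N$ values. Write $\mathbf y$ for the labels of the light leaves. Let $\lambda(\omega)$ be the number of cut heavy edges. Since $\lambda\le Q<\lambda+1$, the piece $k(\omega)=\lfloor\lambda(\omega)/2\rfloor$ is active for every $\mathbf y$. Let $\chi_k(\omega)$ be the indicator of $k(\omega)=k$, and let $\sigma_i=1-2x_i$.

*Freezing the hidden units.* Let $P$ be a representation with $r=\rho(\Psi)\le r_0$, and fix minimizers $\mathbf z(\omega,\mathbf y)$. The tuple $(\mathbf z(\omega,\mathbf y))_\omega$ takes at most $2^{r_0N}$ values. It therefore equals a fixed tuple $(\mathbf z(\omega))_\omega$ on a set $Y$ containing at least a $2^{-r_0N}$ fraction of all $\mathbf y$. Let $W$ be the space of functions of $\omega$ spanned by $1$, the coordinates of $\omega$, and the $r$ coordinates of $\mathbf z(\omega)$.

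An affine space of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ binary vectors. The differences of points of $Y$ thus span a rational subspace of codimension at most $r_0N$. For each bundle, this subspace contains a nonzero rational vector $\eta$ supported on that bundle. Write $\eta=\sum_{\mathbf y\in Y}\mu_{\mathbf y}\mathbf y$ with $\sum\mu_{\mathbf y}=0$. For every $\omega$,

$$\sum_{\mathbf y\in Y}\mu_{\mathbf y}\Psi(\omega,\mathbf y)=\sum_{\mathbf y\in Y}\mu_{\mathbf y}P(\omega,\mathbf y,\mathbf z(\omega)). \tag{9}$$

On the right, monomials without $\mathbf y$ cancel, monomials in $\mathbf y$ alone give a constant, and mixed monomials give a linear function of $(\omega,\mathbf z(\omega))$. So the right side lies in $W$.

On the left, $\Psi(\omega,\cdot)$ is affine. For the symmetric bundle at centre $i$, the sum equals $a_{k(\omega)}\sigma_i\sum_l\theta_l\eta_l$. The last factor is nonzero by the independence of the weights. Hence $\sum_{k\le K-2}a_k\chi_k\sigma_i\in W$, and Lemma 1 gives

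$$\chi_k\sigma_i\in W\qquad(0\le k\le K-2,\ 1\le i\le\tau).$$

For the directed bundle, $\sigma_i$ is replaced by $1-x_1=(1+\sigma_1)/2$. In the directed case we therefore also obtain $\chi_k\in W$ for $k\le K-2$.

*Independence.* Modulo affine functions of $\omega$, the space $W$ has dimension at most $r$. It remains to show that the $(K-1)(\tau+1)$ functions $\chi_k$ and $\chi_k\sigma_i$, with $k\le K-2$, are independent modulo affine functions.

A linear combination of them has the form $\varphi_0(\lambda)+\sum_{i\ge1}\varphi_i(\lambda)\sigma_i$, where $\varphi_i(0)=\varphi_i(1)$ and $\varphi_i(2K-2)=0$ for all $i\ge0$. Suppose it is affine in $\omega$. For $i\ge2$, flipping $x_i$ leaves $\lambda$ unchanged, so $\varphi_i$ is constant and hence zero.

Next, fix $x_1$ to either value. Then $\varphi_0\pm\varphi_1$ is affine in the heavy leaves and depends only on how many of them are cut, so it is affine in $\lambda$. It takes equal values at $0$ and $1$ and vanishes at $2K-2$, so it is zero. Thus $\varphi_0=\varphi_1=0$. Since every piece occurs for some $\omega$, the combination is trivial. $\square$

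### 4.2. Truncations on a given graph

Theorem 2 is free to choose the graph. For a prescribed graph, we use an exchange identity that Friedl *et al.* [6, proof of Lemma 5.1] apply to constraint penalties. Split the variables of a quadratic $P$ into two blocks, and let a bar denote complementation. Then

$$\begin{aligned}&P(\mathbf p,\mathbf q)+P(\mathbf p,\bar{\mathbf q})+P(\mathbf p',\mathbf q')+P(\mathbf p',\bar{\mathbf q}')\\&\quad=P(\mathbf p,\mathbf q')+P(\mathbf p,\bar{\mathbf q}')+P(\mathbf p',\mathbf q)+P(\mathbf p',\bar{\mathbf q}).\end{aligned} \tag{10}$$

Monomials within a block clearly contribute equally to both sides, and a mixed monomial $p_iq_j$ contributes $p_i+p_i'$ to each. Our first application follows the pigeonhole argument of [6].

**Theorem 3.** *Every graph carries a symmetric truncation with $\rho(\Psi)\ge\nu-1$.*

*Proof.* Let $T=1$. Give weight one to the edges of a maximum matching, and total weight $\epsilon<1$ to the other edges. Label all unmatched nodes zero. Write $\Psi(\mathbf u,\mathbf v)$ for the potential when the first endpoints of the matching have labels $\mathbf u$ and the second endpoints have labels $\mathbf v$. Then $\Psi(\mathbf u,\mathbf u)\le\epsilon$, and $\Psi(\mathbf u,\mathbf v)=1$ for $\mathbf u\ne\mathbf v$.

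For each of the $2^{\nu-1}$ vectors $\mathbf u$ with $u_1=0$, choose minimizers at $(\mathbf u,\mathbf u)$ and at $(\mathbf u,\bar{\mathbf u})$. Record the set of auxiliary variables on which they differ. If $r<\nu-1$, then two vectors $\mathbf u\ne\mathbf u'$ record the same set.

Apply (10) to their four configurations, with this set and the second endpoints as the second block. The left side is at most $2+2\epsilon$. The right side involves the labelings $(\mathbf u,\mathbf u')$, $(\mathbf u,\bar{\mathbf u}')$, $(\mathbf u',\mathbf u)$ and $(\mathbf u',\bar{\mathbf u})$. Each has potential one, so the right side is at least $4$, a contradiction. $\square$

**Corollary 1.** *On every bipartite graph, the maximum of $\rho$ over symmetric truncations is $\tau-1$ or $\tau$. On any graph with $c$ connected components, every symmetric truncation with all $\theta_{ij}\ge T$ has $\rho\in\{c-1,c\}$.*

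*Proof.* The first claim combines Theorems 1 and 3. In the second, $\Psi$ equals $T$ if some component is not uniformly labeled, and zero otherwise. Replacing each component by a star with weights $T$ preserves this function, so $\rho\le c$. Identifying all but one of the variables in each component keeps $P$ quadratic. Up to scaling, it yields the instance of Theorem 3 on $c$ disjoint edges, so $\rho\ge c-1$. $\square$

On complete graphs, Theorem 3 gives only about half of the upper bound $n-1$. To recover this factor, we combine (10) with a dimension bound of Keevash & Sudakov [8] and Ben-Eliezer, Hod & Lovett [2].

**Lemma 2** ([8, 2]). *Let $t\ge0$ be an integer, and let $U\subseteq\{0,1\}^N$ have at least $2^t$ points. The polynomials of degree at most two, restricted to $U$, form a space of dimension at least $1+t+\binom t2$.*

The statement over $\mathbb F_2$ in [2] implies the one over $\mathbb R$, since the real rank of a binary matrix is at least its rank over $\mathbb F_2$.

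**Theorem 4.** *The complete graph on $n$ nodes carries a symmetric truncation with $\rho(\Psi)\ge n-1-2\sqrt n$.*

*Proof.* Let $T=\theta_{12}=1$. Let the other weights be linearly independent over $\mathbb Q$ and sum to less than one. With $\mathbf y=(x_3,\dots,x_n)$, we have $\Psi(1,0,\mathbf y)=1$ and $\Psi(0,0,\mathbf y)=Q(0,0,\mathbf y)$. Take a representation $P$ with $r$ auxiliary variables, and put $t=n-2-r$. We may assume $t\ge1$.

For small $\epsilon>0$, the quadratic $P_\epsilon=P+\epsilon\sum_k2^kz_k$ has a unique minimizer $\mathbf z$ for each $\mathbf x$, and this $\mathbf z$ also minimizes $P$. Let $\xi_{\mathbf y}$ and $\xi'_{\mathbf y}$ be the resulting full configurations $(\mathbf x,\mathbf z)$ at $(0,0,\mathbf y)$ and $(1,0,\mathbf y)$. They differ in $x_1$ and in some auxiliary variables. By pigeonhole, this set $D$ of coordinates is the same for all $\mathbf y$ in a set $U$ of size at least $2^t$.

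We claim that even the signed difference $\xi'_{\mathbf y}-\xi_{\mathbf y}$ is constant on $U$. For $\mathbf y,\mathbf y'\in U$, write $\xi_{\mathbf y}=(\mathbf p,\mathbf q)$ and $\xi_{\mathbf y'}=(\mathbf p',\mathbf q')$ with second block $D$, and apply (10) to $P_\epsilon$. The only node variable in $D$ is $x_1$, which is zero in both $\mathbf q$ and $\mathbf q'$. So each term on the right has the same node labels as the corresponding term on the left. The terms on the left are minima, hence so are those on the right. Uniqueness gives $\mathbf q=\mathbf q'$, which proves the claim.

Call the constant difference $\delta$. On $U$,

$$1-Q(0,0,\mathbf y)=P(\xi_{\mathbf y}+\delta)-P(\xi_{\mathbf y}),$$

and the right side is affine in $\xi_{\mathbf y}$ because $P$ is quadratic. Let $W\subseteq\mathbb R^U$ be spanned by $1$ and the coordinates of $\xi_{\mathbf y}$, so that $\dim W\le n-1+r$. By the last display, $\sum_{3\le i<j}\theta_{ij}x_ix_j\in W$. Lemma 1 puts each of these products $x_ix_j$ in $W$. Hence $W$ contains all polynomials of degree at most two in $\mathbf y$, and Lemma 2 yields

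$$1+t+\binom t2\le n-1+r=2n-3-t.$$

Thus $t^2+3t\le4n-8$. It follows that $t+1\le2\sqrt n$, and so $r\ge n-1-2\sqrt n$. $\square$

### 4.3. Many pieces

Our last bound counts coefficients, in the spirit of the dimension arguments of [1].

**Theorem 5.** *Let $G$ contain a forest $H$ with $L=\lceil\log_2K\rceil$ edges, and let $m'$ edges of $G$ have no endpoint in $H$. Then $G$ carries a symmetric $K$-piece potential with $\rho\,(\rho+n)\ge(K-1)m'$.*

*Proof.* Give the edges of $H$ weights $1,2,\dots,2^{L-1}$, and give the other edges total weight less than one. Let $F$ have slope $a_k$ on $[k,k+1]$ for $k\le K-2$ and slope $a_{K-1}=0$ afterwards, where $a_0>\dots>a_{K-2}>0$. Choose these positive slopes and the weights outside $H$ to be algebraically independent over $\mathbb Q$.

Take a representation $P$ with $r$ auxiliary variables, in multilinear form. Let $P_{\mathcal V}$ collect its monomials without an auxiliary variable. There are at most $rn+r(r+1)/2\le r(r+n)$ other monomials. Let $\Lambda\subset\mathbb R$ be the $\mathbb Q$-span of their coefficients. By (4), $\Psi(\mathbf x)-P_{\mathcal V}(\mathbf x)\in\Lambda$ for all $\mathbf x$.

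Every set of edges of a forest is a cut of that forest. For each $k<K$, we can therefore label $H$ so that its cut weight is $k$. Piece $k$ is then active whatever the other labels are.

Let $ij$ be one of the $m'$ edges, and let $\gamma_{ij}$ be the coefficient of $x_ix_j$ in $P_{\mathcal V}$. Take the alternating sum of $\Psi-P_{\mathcal V}$ over the four values of $(x_i,x_j)$, with all other labels fixed. This gives $2a_k\theta_{ij}+\gamma_{ij}\in\Lambda$.

The case $k=K-1$ shows that $\gamma_{ij}\in\Lambda$. So $\Lambda$ contains the $(K-1)m'$ numbers $a_k\theta_{ij}$ with $k\le K-2$. They are linearly independent over $\mathbb Q$, while $\dim_{\mathbb Q}\Lambda\le r(r+n)$. $\square$

**Corollary 2.** *Let $\rho^*$ be the maximum of $\rho$ over symmetric $K$-piece potentials on $G$. Theorem 1 gives the order of $\rho^*$ in the following cases.*

*(a) If $G$ is complete bipartite with sides $\tau$ and $n-\tau$, where $2\le\tau\le n/2$ and $2\le K\le2^{\lfloor n/4\rfloor}$, then*
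$$\rho^*\ge\tfrac1{32}\min\{\tau K,\sqrt{\tau nK}\}.$$

*(b) If $G$ has maximum degree at most a constant $\Delta$ and $2\le K\le2^{\lfloor m/(4\Delta)\rfloor}$, then*
$$\rho^*\ge\tfrac1{22\Delta}\big(m+\sqrt{mK}\big).$$

*Proof.* (a) Let $H$ be a star centred on the side of size $\tau$. Then $m'=(\tau-1)(n-\tau-L)\ge\tau n/8$, so $\rho^*(\rho^*+n)\ge\tau nK/16$. One of $\rho^*n$ and $(\rho^*)^2$ is therefore at least $\tau nK/32$.

(b) The hypothesis implies $m\ge4\Delta$, and a greedy matching gives $\nu\ge m/(2\Delta)$. By Theorem 3, $\rho^*\ge m/(4\Delta)$. Let $H$ consist of $L\le m/(4\Delta)$ matching edges, so that $m'\ge m-2\Delta L\ge m/2$. Since $n\le2m$, Theorem 5 gives
$$\tfrac12\sqrt{mK}\le\rho^*+2m\le(1+8\Delta)\rho^*.$$
Hence $m+\sqrt{mK}\le(2+20\Delta)\rho^*\le22\Delta\rho^*$. $\square$

## 5. Conclusions and Discussion

We have replaced the variable count of [10] by bounds that are optimal in the worst case: exactly in terms of the vertex cover, and up to constant factors on complete bipartite and bounded-degree graphs.

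**Implications for inference.** The savings matter to solvers that hold the whole pairwise model. They do not speed up the enumeration algorithm of [10], which never creates its edge variables. They also concern variables rather than couplings: the proof of Theorem 5 shows that $(K-1)m'$ nonzero coefficients can be necessary.

**Deep models.** The second construction in Theorem 1 stores each linear piece in the couplings between two hidden layers, which is why about $\sqrt K$ gated copies suffice. Theorem 2 shows the limit of this effect. When a few nodes cover very many edges, no arrangement of hidden units avoids linear growth in $K$.

**Open cases.** For truncations on a given non-bipartite graph, we only locate the worst case between $\nu-1$ and $\tau$. Both ends are nearly attained when $\tau\approx2\nu$. Complete graphs need almost $\tau$ variables by Theorem 4. Disjoint triangles need at most $\nu+1$: each triangle together with the switch $h$ gives a function of four variables, and every such function has a representation with one auxiliary variable [5]. We also leave open the optimum for $K$ pieces on general graphs of intermediate density, and how far different edge groups can share hidden units.

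## References

[1] M. Anthony, E. Boros, Y. Crama, and A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Math. Programming*, 162:115–144, 2017.

[2] I. Ben-Eliezer, R. Hod, and S. Lovett. Random low-degree polynomials are hard to approximate. *Computational Complexity*, 21, 2012.

[3] E. Boros, Y. Crama, and E. Rodríguez-Heck. Compact quadratizations for pseudo-Boolean functions. *J. Comb. Optim.*, 39, 2020.

[4] E. Boros and A. Gruber. On quadratization of pseudo-Boolean functions. In *ISAIM*, 2012. arXiv:1404.6538.

[5] N. Dattani and H. T. Chau. All 4-variable functions can be perfectly quadratized with only 1 auxiliary variable. arXiv:1910.13583, 2019.

[6] K. Friedl, L. Gegő, L. Kabódi, and V. Nemkin. Succinct QUBO formulations for permutation problems by sorting networks. arXiv:2603.07579, 2026.

[7] S. Jegelka and J. Bilmes. Submodularity beyond submodular energies: Coupling edges in graph cuts. In *CVPR*, 2011.

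[8] P. Keevash and B. Sudakov. Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. *SIAM J. Discrete Math.*, 18, 2005.

[9] P. Kohli, L. Ladický, and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *IJCV*, 82(3):302–324, 2009.

[10] P. Kohli, A. Osokin, and S. Jegelka. A principled deep random field model for image segmentation. In *CVPR*, 2013.

[11] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *PAMI*, 26(2):147–159, 2004.

[12] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 1975.
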